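# What Spatially Integrated Principal Components Measure, and How Well They Can Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** For functional data at random sites in the plane, Zhang and Li (2022) extract principal components from the operator $\Omega$ obtained by integrating the cross-covariance over distance. We ask what $\Omega$ measures when their coregionalization assumption is dropped, and how accurately it can be learned. We show that $\Omega$ dominates the covariance operator of the kriging predictor, with a sharp constant, so its discarded eigenvalues bound the loss in prediction. Up to constants, it is the smallest weighted integral of the cross-covariance with this property. At fixed sampling intensity, no weighted integral with this property can be estimated at the root-$n$ rate. We find the minimax rate for the eigenfunctions of $\Omega$ from sparse to dense curves, with or without infill, and show that coregionalization removes exactly one logarithm. For dense curves we also find the minimax constant for $\Omega$, which is governed by the functional nugget effect. The results correct several published convergence rates.

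## 1 Introduction

### 1.1 Literature review

A curve recorded at a spatial site usually has one part that it shares with nearby curves and another that is peculiar to the site. Ordinary functional principal component analysis (FPCA) mixes the two. Zhang and Li (2022) separate them by using only products of measurements from different sites. With $R(u)$ the cross-covariance operator at distance $u$, their principal components are the eigenfunctions of
$$
\Omega=\int_0^\Delta R(u)\,du. \tag{1}
$$
They allow a weight in this integral, but use the flat weight in all numerical work. Their justification is a coregionalization model, in which all the operators $R(u)$ have the same eigenfunctions. For dense curves on a domain of area $n$, they state root-$n$ rates for $\Omega$ and its eigenfunctions.

Lagged covariances are also used for curve time series (Bathia et al., 2010), spatial blind source separation (Bachoc et al., 2020) and tests of coregionalization (Liang et al., 2023). Jandarov et al. (2017) construct principal components designed to be spatially predictable.

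For independent curves, the transition from sparse to dense sampling is well understood (Hall et al., 2006; Li and Hsing, 2010), and Yan and Yao (2026) give matching minimax bounds. For spatial curves, Hörmann and Kokoszka (2013) study consistency. Hu and Dette (2026) obtain uniform upper bounds for covariances at a given lag and leave lower bounds open. We know of no earlier result that connects (1) with kriging, and of no lower bound for estimating it.

### 1.2 Motivating examples

In the two housing datasets of Zhang and Li (2022), two eigenvalues account for 99.42% and 97.97% of the variation in the estimate of $\Omega$. It is not obvious what these percentages mean, because an integral of cross-covariances need not be nonnegative.

**Example 1: other dimensions and weights.** On a line, the covariance $\cos(\theta u)$ integrates over $[0,1]$ to $\sin\theta/\theta$. In the plane, the covariance $J_0(\theta u)$ averages over the unit disc to $2J_1(\theta)/\theta$, where $J_0,J_1$ are Bessel functions. Both quantities change sign.

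**Example 2: the flat weight in the plane.** Here $\int_0^1J_0(\theta u)\,du$ is always positive, a classical fact (see Koumandos, 1997). However, the density of pairs of sites at distance $u$ is proportional to $u$. Integration with respect to $du$ must therefore weight a pair by $1/u$, and the resulting variance $\int du/u$ diverges.

We show that the positivity and the divergence in Example 2 are linked.

### 1.3 Our contributions

Let $L$ be the number of sites per unit area and $M$ the mean number of measurements per curve.

1. The covariance operator of the kriging predictor is at most $\Omega/\Delta$ times the expected number of neighbours times a signal-to-noise ratio (Theorem 5.1). Coregionalization is not needed.
2. The minimax squared error for an eigenfunction of $\Omega$, under temporal smoothness $q$, is
$$
\frac1n+\frac{\log n}{nL^2}+(nLM)^{-2q/(2q+1)}.
$$
Under coregionalization the middle term disappears (Theorem 4.2).
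3. We identify the constant multiplying $\log n/n$ in the minimax risk for $\Omega$ (Theorem 4.3).
4. No other weight keeps the kriging guarantee and avoids the logarithm (Theorem 5.2).

Section 2 gives the model and Section 3 the estimators. Sections 4 and 5 treat estimation and kriging, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Model and assumptions

### 2.1 Random field model

We measure distance in units of $\Delta$, so $\Delta=1$. For sites $s_i\in\mathcal D_n=[0,\sqrt n]^2$ and times $t_{ij}\in[0,1]$, we observe
$$
Y_{ij}=X(s_i,t_{ij})+U_i(t_{ij})+\epsilon_{ij}.
$$
The three components are independent, measurable and centred. The functional nugget effects $U_i$ are i.i.d. with continuous covariance $\Lambda$. The errors are i.i.d. with variance $\sigma^2$. The field $X$ is defined on $\mathbb R^2\times[0,1]$ and has continuous isotropic covariance
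$$
\operatorname{cov}\{X(s,t),X(s',t')\}=R(|s-s'|,t,t').
$$

Kernels are identified with operators on $L^2[0,1]$, and $\|\cdot\|$ denotes both the $L^2$ norm and the Hilbert–Schmidt norm. We write $A\preceq A'$ if $A'-A$ is positive semidefinite. The eigenpairs of $\Omega$ are $(\omega_j,\psi_j)$, with $\omega_1\ge\omega_2\ge\cdots$. The model is *coregionalized* if the operators $R(u)$ have a common eigenbasis.

### 2.2 Sampling scheme

The sites form a homogeneous Poisson process of intensity $L$. The times at different sites form independent Poisson processes of intensity $M$. The design is independent of $(X,U,\epsilon)$, and $L,M$ are known. We write $u_{ik}=|s_i-s_k|$.

## 3 Estimation method

### 3.1 Estimation of the operator and its principal components

Let $\phi_1,\phi_2,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\Pi_K$ project onto the first $K$ of them. Put
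$$
\Phi_K(t)=\sum_{l\le K}\phi_l(t)\phi_l,\qquad Z_i^K=\frac1M\sum_jY_{ij}\Phi_K(t_{ij}).
$$
For a weight $w$ supported on $[0,1]$ and a symmetric array $H_{ik}$, define the edge-corrected pair sum
$$
S_w[H]=\sum_{i\ne k}\frac{w(u_{ik})\,H_{ik}}{2\pi u_{ik}L^2A_n(s_i-s_k)},\qquad A_n(x)=|\mathcal D_n\cap(\mathcal D_n+x)|.
$$
Given $h\in(0,1)$ and an integer $K\ge1$, let $K(u)=\lceil Ku^{1/(2q)}\rceil$. Our first estimator is
$$
\widehat\Omega=S_{1_{(h,1]}}[H],\qquad H_{ik}=\tfrac12\big(Z_i^{K(u_{ik})}\otimes Z_k^{K(u_{ik})}+Z_k^{K(u_{ik})}\otimes Z_i^{K(u_{ik})}\big). \tag{2}
$$
Its $j$th eigenfunction is $\widehat\psi_j$. Close pairs receive large weights, so they are smoothed more heavily in time. This keeps the logarithm out of the rate for sparse curves.

### 3.2 A variogram correction for dense curves

To attain the best constant we use differences, which cancel $X$ in a close pair. Let $p>0$ be the spatial smoothness defined below, and set
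$$
h=n^{-1/(2p+2)},\qquad K=\big\lceil(n/\sqrt{\log n})^{1/(2q)}\big\rceil,\qquad D_{ik}=\tfrac12(Z_i^K-Z_k^K)^{\otimes2}.
$$
Fix a bounded function $\varkappa$ supported on $[1/2,1]$ with $\int\varkappa(x)x^m\,dx=1/(m+1)$ for integers $0\le m<p$. Let $w(u)=\varkappa(u/h)$ on $[0,h]$ and $w(u)=1$ on $(h,1]$.

Set each site aside independently with probability $1/\log n$. From these sites compute the pilot $\widetilde\Lambda=S_{w_0}[D]$, where $w_0(u)=2u(\log n)^2\,1\{u\le1/\log n\}$. From the other sites compute
$$
\widetilde\Omega=\frac1{nL}\sum_i(Z_i^K)^{\otimes2}-S_w[D]+(S_w[1]-1)\widetilde\Lambda. \tag{3}
$$
In each sum, $L$ is replaced by the intensity of the subsample used. The last term removes the noise caused by the random number of close pairs.

## 4 Theoretical properties

Fix $\nu>4$, $\delta>2\nu/(\nu-4)$, $q\ge1$ and $B\ge1$. Let $\alpha_X(x)$ be the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over events generated by $X$ on two spatial sets at distance at least $x$.

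**Assumption 1.** $n\to\infty$, while $L\ge1$ and $M\ge1$ depend on $n$ in any way.

**Assumption 2.** $X$ is strictly stationary in $s$, and $\alpha_X(x)\le Bx^{-\delta}$. The moments $E|X(s,t)|^\nu$, $EU_i(t)^4$ and $E\epsilon_{ij}^4$ are at most $B$.

**Assumption 3.** $\|(I-\Pi_K)R(u)\|\le BK^{-q}$ for all $K\ge1$ and $u\in[0,1]$.

**Assumption 4.** For a given $p>0$, there are kernels $R_m$ bounded by $B$ such that, for $u\in[0,1]$,
$$
\sup_{t,t'}\Big|R(u,t,t')-\sum_{0\le m<p}u^mR_m(t,t')\Big|\le Bu^p.
$$

The conditions on $X$ in Assumption 2 are those of Zhang and Li (2022). Assumption 3 holds when $R$ has $q$ bounded derivatives in time. Assumption 4 concerns only the behaviour of $R$ near distance zero.

Let $\mathcal P$ be the class of models satisfying Assumptions 2 and 3. Let $\mathcal P_j$ be the subclass in which $\omega_j$ is simple and at distance at least $1/B$ from the rest of the spectrum. Let $\mathcal P_j^{\rm co}$ consist of the coregionalized members of $\mathcal P_j$. Eigenfunctions are compared by $d(\psi,\psi')=\min_\pm\|\psi\pm\psi'\|$.

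We call $r_n$ the *minimax rate* over a class if two conditions hold. Some estimator has squared error $O_p(r_n)$ uniformly over the class. Also, for some $c>0$ and all large $n$, every estimator has squared error at least $cr_n$ with probability at least $c$ under some member of the class.

**Theorem 4.1.** *Under Assumptions 1–3,*
$$
E\|\widehat\Omega-\Omega\|^2\le C\Big\{\frac1n+\frac{\log(1/h)}{nL^2}+\frac{K^2}{nL^2M^2}+K^{-2q}+h^2\Big\}.
$$
*If $LM\ge n^{1/(2q)}$ and $B$ is large enough, the minimax rate for $\Omega$ over $\mathcal P$ is $n^{-1}+\log n/(nL^2)$.*

**Theorem 4.2.** *Fix $j$ and let $B$ be large enough. Under Assumption 1, the minimax rate for $\psi_j$ is*
$$
\frac1n+\frac{\log n}{nL^2}+(nLM)^{-2q/(2q+1)}\quad\text{over }\mathcal P_j,
$$
$$
\frac1n+(nLM)^{-2q/(2q+1)}\quad\text{over }\mathcal P_j^{\rm co}.
$$
*These rates are attained by $\widehat\psi_j$ with $K=\lceil(nLM)^{1/(2q+1)}\rceil$, using $h=n^{-1/2}$ and $h=1/(8B^2)$ respectively. Adding Assumption 4, for any $p$, changes none of the rates in Theorems 4.1 and 4.2.*

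**Remark (Phase transitions).** For fixed $L$, the rate over $\mathcal P_j$ stops improving at $M\asymp n^{1/(2q)}(\log n)^{-1-1/(2q)}$. It then stays at $\log n/n$, however densely the curves are measured. For dense curves, the parametric rate is recovered exactly when $L\gtrsim\sqrt{\log n}$.

Spatial smoothness does affect the constant.

**Theorem 4.3.** *Let $L$ be fixed and $M\ge n^{1/(2q)}$. Fix the error law, and let $U_i$ be Gaussian with a fixed covariance satisfying $\|(I-\Pi_K)\Lambda\|=O(K^{-q})$. Let $\mathcal R_n(B)$ be the minimax mean squared error for $\Omega$ over all laws of $X$ satisfying Assumptions 2–4. Put*
$$
A=\frac{(\operatorname{tr}\Lambda)^2+\operatorname{tr}(\Lambda^2)}{2\pi(p+1)L^2}.
$$
*For every $B\ge1$ that bounds the fourth moments of the nugget effect and the errors,*
$$
\frac A2\le\liminf_n\frac{n\,\mathcal R_n(B)}{\log n}\le\limsup_n\frac{n\,\mathcal R_n(B)}{\log n}\le A.
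$$
*The upper bound is achieved by $\widetilde\Omega$, and*
$$
\lim_{B\to\infty}\liminf_n\frac{n\,\mathcal R_n(B)}{\log n}=A.
$$

**Remark (Effect of the nugget).** The logarithmic term is present if and only if $\Lambda\ne0$. The lower bounds hold even if $\Lambda$ is known, whereas $\widetilde\Omega$ does not use $\Lambda$.

The rate $\log n/n$, with smoothness entering only the constant, also occurs in Wicksell's problem (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998). Khan and Tamer (2010) study related effects of unbounded inverse weights.

A minimax bound does not rule out a faster rate at one fixed model, so we also examine the estimators of Zhang and Li (2022) directly. They fit the cross-site products $Y_{ij}Y_{kj'}$ by least squares. The fit $\widehat R^{\rm sp}$ is a tensor product spline, of order $p_s$ with $K_s$ equally spaced interior knots in distance, and of order $p_t\ge2$ with $K_t$ knots in each time variable.

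Their estimator of $\Omega$ is $\widehat\Omega^{\rm sp}=\int_0^1\widehat R^{\rm sp}(u)\,du$, with first eigenfunction $\widehat\psi_1^{\rm sp}$. Their estimator of $\Lambda$ is $\widehat\Lambda^{\rm sp}=\widehat\Gamma^{\rm sp}-\widehat R^{\rm sp}(0)$, where $\widehat\Gamma^{\rm sp}$ is a linear smoother of within-site products.

**Theorem 4.4.** *Let $X$ be arbitrary, and let $U_i=y_{i1}\phi_1+y_{i2}\phi_2$ with independent standard normal coefficients. For every $\varepsilon>0$ there is $c=c(\varepsilon,p_s)>0$ with the following property. Outside an event of probability at most $\varepsilon$, whenever the least squares fit is unique,*
$$
\|\widehat\Omega^{\rm sp}-\Omega\|^2\ge\frac{c\log K_s}{nL^2},\qquad\|\widehat\Lambda^{\rm sp}-\Lambda\|^2\ge\frac{cK_s^2}{nL^2}.
$$
*If $\psi_1=\phi_1$, then also $\|\widehat\Omega^{\rm sp}\|^2\,d(\widehat\psi_1^{\rm sp},\psi_1)^2\ge c\log K_s/(nL^2)$.*

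**Remark (Comparison with published rates).** Take cubic splines, $L=1$, $M=n$ and $K_s\asymp K_t\asymp n^{1/8}$. Theorems 4.2 and 4.5 of Zhang and Li (2022) then give squared errors $O_p(1/n)$ for $\Omega$ and $O_p(K_s/n)$ for $\Lambda$. Both fail. Their Theorem 4.3, on eigenfunctions, also fails whenever $\widehat\Omega^{\rm sp}$ is bounded in probability. The discrepancy comes from their Lemma 5, whose lower bound on the Gram matrix omits the factor $u$ in the density of pair distances.

## 5 Kriging and the meaning of the integrated covariance

This section uses only the model of Section 2, with $\sigma^2>0$. Let $s_0$ be the centre of a unit disc contained in $\mathcal D_n$. Given the design, let $\widehat X$ be the best linear predictor of $X(s_0)$ from the observations in this disc. Define $\mathcal G=E(\widehat X\otimes\widehat X)$, where the expectation includes the design. For every orthogonal projection $P$, orthogonality of the prediction error gives
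$$
E\|X(s_0)-P\widehat X\|^2-E\|X(s_0)-\widehat X\|^2=\operatorname{tr}\{(I-P)\mathcal G\}. \tag{4}
$$

Let $P_J$ project onto $\psi_1,\ldots,\psi_J$. Under coregionalization, $P_J\widehat X$ is the predictor of Zhang and Li (2022), computed with the true covariances. Define the signal-to-noise ratio of one curve by
$$
\kappa=\sup_{v\ne0}\frac{\langle v,R(0)v\rangle}{\langle v,\Lambda v\rangle+\sigma^2\|v\|^2/M}.
$$

**Theorem 5.1.** *We have $0\preceq\Omega\preceq R(0)$, and $\Omega$ has the same null space as $R(0)$. Moreover,*
$$
\mathcal G\preceq\pi L\kappa\,\Omega. \tag{5}
$$
*In particular, keeping only $J$ components increases the kriging error (4) by at most $\pi L\kappa\sum_{j>J}\omega_j$. The constant $\pi$ cannot be reduced, for any $L$, $M$ and $\sigma^2$.*

**Remark.** The proof of (5) uses only upper bounds $L$ and $M$ on the first-order intensities, so it also covers clustered and inhomogeneous designs. The bound does not deteriorate as $M\to\infty$ if $R(0)$ is dominated by a multiple of $\Lambda$.

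For a finite signed measure $W$ on $[0,1]$, let $\Omega_W=\int R(u)\,W(du)$. This family includes $R(0)$, single-lag covariances and disc averages. We say that $W$ *controls kriging* if, for some fixed $L,M,\sigma^2$ and $C>0$, we have $\mathcal G\preceq C\,\Omega_W$ in every model with $\|R(0)\|\le1$.

**Theorem 5.2.** *A weight $W$ controls kriging if and only if there is $c>0$ such that $\Omega_W\succeq c\,\Omega$ for every isotropic covariance $R$.*

*For such a weight, and for $B$ and $n$ large enough, every estimator of $\Omega_W$ has squared error at least $c'\log n/(nL^2)$ with probability at least $c'>0$ under some member of $\mathcal P$. This remains true under Assumption 4.*

**Remark.** Among weights that control kriging, the flat weight therefore gives the tightest bound, up to a constant. For dense curves and fixed $L$, it also has the fastest estimation rate.

## 6 Discussion

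The eigenvalues of $\Omega$ bound what kriging can recover, whether or not the field is coregionalized. This guarantee requires substantial weight at short distances, where pairs are scarce, and so costs a logarithm. An analyst who accepts coregionalization and wants only the eigenfunctions can avoid the cost by discarding the closest pairs.

The bound (5) is one-sided, and $\pi L\kappa$ can be large in a dense network. A small discarded share of $\operatorname{tr}\Omega$ should be read together with this factor. Our estimation upper bounds assume a known mean, homogeneous Poisson sampling and known smoothness indices. For a fixed radius $B$, Theorem 4.3 determines the constant only within a factor of two.

## Supplementary Material

### S.1 Notation and cited results

Constants $C,c$ never depend on $n,L,M,K,h$ or on the member of the model class. We write $\|\zeta\|_{(r)}=(E\|\zeta\|^r)^{1/r}$. The *mark* $m_i$ of a site consists of its nugget effect, times and errors. We use the following results.

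- **(F1)** For a Poisson process with intensity measure $\mu$ and a symmetric $f$, the variance of $\sum_{x\ne y}f(x,y)$ is $2\iint f^2\,d\mu\,d\mu+4\int(\int f\,d\mu)^2d\mu$ (Reitzner and Schulte, 2013). Summing over coordinates extends this to Hilbert-valued $f$.
- **(F2)** If centred Hilbert-valued $\zeta_1,\zeta_2$ generate $\sigma$-fields with mixing coefficient $\alpha$, and $r>2$, then $|E\langle\zeta_1,\zeta_2\rangle|\le15\alpha^{1-2/r}\|\zeta_1\|_{(r)}\|\zeta_2\|_{(r)}$ (Dehling and Philipp, 1982).
- **(F3)** Every test between two laws with Kullback–Leibler divergence at most $C$ has maximal error probability at least $e^{-C}/4$. The maximal error also stays bounded away from zero for $N+1\ge3$ laws whose divergences from one of them are at most $(\log N)/10$ (Tsybakov, 2009, Theorems 2.2 and 2.5).
- **(F4)** In a regular model with parameter $\vartheta\in[-a,a]$ and Fisher information at most $\mathcal I$, the quadratic Bayes risk under the prior density $a^{-1}\cos^2\{\pi\vartheta/(2a)\}$ is at least $(\mathcal I+\pi^2/a^2)^{-1}$ (Gill and Levit, 1995).
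- **(F5)** A nonzero polynomial $Q$ of degree at most two in independent normal variables satisfies $P\{|Q|\le t(EQ^2)^{1/2}\}\le Ct^{1/2}$, with $C$ universal (Carbery and Wright, 2001).

### S.2 Technical lemmas

**Lemma 1.** *Let $F(x)=\int_0^xJ_0(t)\,dt$ and $G(x)=x\{J_0(x)^2+J_1(x)^2\}$. There is a constant $C_0$ such that $0<G(x)\le F(x)\le C_0G(x)$ for all $x>0$.*

**Proof.** Since $J_0$ and $J_1$ have no common zero, $G>0$. The ratio $F/G$ is continuous, with limits $1$ at zero and $\pi/2$ at infinity. This gives $C_0$.

Put $\Psi=F-G$. The identities $J_0'=-J_1$ and $J_1'=J_0-J_1/x$ give
$$
\Psi'=J_0-J_0^2+J_1^2,\qquad\Psi''=-J_1(1-4J_0+2J_1/x).
$$
The first zeros of $J_0$ are $z_1=2.40\ldots$, $z_2=5.52\ldots$ and $z_3=8.65\ldots$. The first positive zero of $J_1$ is $z_*=3.83\ldots$. On $[0,z_1]$ and $[z_2,z_3]$ we have $0\le J_0\le1$, so $\Psi$ is nondecreasing there. Since $\Psi(0)=0$, it remains to treat $[z_1,z_2]$ and $[z_3,\infty)$.

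On $[z_1,z_2]$ we have $J_0\le0$ and $|2J_1/x|<1$. Hence $\Psi$ is concave on $[z_1,z_*]$ and convex on $[z_*,z_2]$. To five decimals (Abramowitz and Stegun, 1964, Tables 9.1 and 11.1),
$$
J_0(5.2)=-0.11029,\qquad J_1(5.2)=-0.34322,\qquad F(5.2)=0.68647.
$$
Thus $\Psi(5.2)>0.01$ and $|\Psi'(5.2)|<0.005$. The tangent at $5.2$ gives $\Psi>0.01-1.4\times0.005>0$ on $[z_*,z_2]$. Concavity then gives $\Psi\ge0$ on $[z_1,z_*]$.

For $x\ge8.65$ we use $J_0(x)^2\le2/(\pi x)$ (Watson, 1944, §13.74) and the identities
$$
G=\frac2\pi+J_0J_1-\frac{J_0^2}{2x}+\int_x^\infty\frac{J_0(t)^2}{2t^2}\,dt,\qquad F=1+J_1-\frac{J_0}x+\int_x^\infty\frac{J_0(t)}{t^2}\,dt.
$$
Both are checked by differentiating and comparing limits at infinity. Since $|J_0J_1|\le G/(2x)$, the first gives
$$
G\le\frac2\pi\cdot\frac{1+1/(4x^2)}{1-1/(2x)}<0.68.
$$
In the second, $|J_1-J_0/x|\le\{(1+x^{-2})G/x\}^{1/2}<0.29$. The integral is at most $\frac23(2/\pi)^{1/2}x^{-3/2}<0.021$ in absolute value. Hence $F>0.689>G$. ∎

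**Lemma 2.** *Let $H_{ik}$ be a symmetric Hilbert-valued function of $u_{ik}$, $(X(s_i),m_i)$ and $(X(s_k),m_k)$. Suppose that, for any two fixed sites at distance $u\le1$ with independent marks, $EH_{12}=\bar H(u)$ and*
$$
E\|H_{12}\|^2\le v_2(u),\qquad E\|E(H_{12}\mid X,m_1)\|^2\le v_1,\qquad\|E(H_{12}\mid X)\|_{(\nu/2)}^2\le v_0.
$$
*Then, under Assumption 2, for any $L>0$ and $n\ge4$, we have $ES_w[H]=\int_0^1w\bar H$ and*
$$
E\|S_w[H]-ES_w[H]\|^2\le\frac1{\pi L^2(\sqrt n-1)^2}\int_0^1\frac{w(u)^2v_2(u)}u\,du+\frac Cn\Big(\int_0^1|w|\Big)^2\Big(\frac{v_1}L+v_0\Big).
$$

**Proof.** Put $a(x)=w(|x|)/\{2\pi|x|L^2A_n(x)\}$. The mean follows from the Mecke formula and polar coordinates. For $|x|\le1$ we have $A_n(x)\ge(\sqrt n-1)^2$, and so $L^2\int|a|\le Cn^{-1}\int|w|$.

Apply (F1) to the marked sites, conditionally on $X$, and take expectations. The first term is at most $2L^2\int A_n(x)a(x)^2v_2(|x|)\,dx$, which gives the first term of the claim. The second is at most $4nL(L\int|a|)^2v_1$, which gives the term in $v_1$.

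It remains to bound the variance of
$$
E(S_w[H]\mid X)=L^2\int a(x)\int_{\mathcal D_n\cap(\mathcal D_n-x)}E(H_{s,s+x}\mid X)\,ds\,dx.
$$
Fix $x$. By (F2), the covariance of the inner integrand at $s$ and $s'$ is at most $Cv_0(1+|s-s'|)^{-\delta(1-4/\nu)}$. Since $\delta(1-4/\nu)>2$, the inner integral has variance at most $Cnv_0$. Minkowski's inequality in $x$ completes the proof. ∎

**Lemma 3.** *At a fixed site, write $Z^K=\Pi_K\{X(s)+U\}+e$. Then $E(e\mid X,U)=0$. Under Assumptions 1 and 2, for every unit vector $\psi$,*
$$
\big\|E(\|Z^K\|^2\mid X)\big\|_{(\nu/2)}\le C(1+K/M),\qquad\big\|E(\langle Z^K,\psi\rangle^2\mid X)\big\|_{(\nu/2)}\le C,
$$
*and $E\|e\|^4\le C\{(K/M)^2+(K/M)^3\}$.*

**Proof.** Given $V=X(s)+U$, the variable $e$ is a compensated Poisson integral. It is therefore centred, and
$$
E(\|e\|^2\mid V)=M^{-1}\int\{V(t)^2+\sigma^2\}\|\Phi_K(t)\|^2dt.
$$
The same formula holds for $\langle e,\psi\rangle^2$, with $(\Pi_K\psi)(t)^2$ in place of $\|\Phi_K(t)\|^2$. We have $\int\|\Phi_K\|^2=K$ and $\int(\Pi_K\psi)^2\le1$, so Minkowski's inequality gives the first two bounds.

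The fourth moment formula for compensated Poisson integrals gives
$$
E(\|e\|^4\mid V)\le3\{E(\|e\|^2\mid V)\}^2+CM^{-3}\int\{V(t)^4+1\}\|\Phi_K(t)\|^4dt.
$$
Since $\|\Phi_K(t)\|^2\le\sum_{l\le K}(2l-1)=K^2$, we have $\int\|\Phi_K\|^4\le K^3$. This gives the last bound. ∎

For the lower bounds, fix a smooth radial $\chi\ge0$ supported in the disc of radius $1/2$, with $\int\chi^2=1$. Then $\rho=\chi*\chi$ is a smooth, nonnegative, isotropic correlation function that vanishes at distances $u\ge1$. Put $c_\rho=\int_0^1\rho(u)\,du$.

Disguising a short-range field as noise is a familiar device in variance estimation (Shen et al., 2020). The next lemma spreads such a field over many scales.

**Lemma 4.** *Let $0<h<\eta\le1$ and $\ell=\log(\eta/h)$. Define*
$$
g_1(u)=\frac1{c_\rho}\int_h^\eta\rho(u/t)\,\frac{dt}{t^2},\qquad g_2(u)=g_1(0)\rho(u/h).
$$
*Both are nonnegative isotropic covariance functions on $\mathbb R^2$ that vanish for $u\ge\eta$. They satisfy $g_1(0)=g_2(0)\le1/(c_\rho h)$ and*
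$$
\int_0^1g_1\,du=\ell,\qquad\int_0^1g_1^2u\,du\le\ell,\qquad\int_0^1g_2\,du\le1,\qquad\int_0^1g_2^2u\,du\le C.
$$
*Both have an expansion as in Assumption 4, with $Ch^{-p-1}$ in place of $B$.*

**Proof.** Positive mixtures of dilations of $\rho$ are covariance functions, and Fubini's theorem gives $\int g_1=\ell$. Substitution gives $g_1(u)=(c_\rho u)^{-1}\int_{u/\eta}^{u/h}\rho\le1/u$, so $\int g_1^2u\le\int g_1$. The bounds on $g_2$ follow by scaling.

The Taylor polynomial of $\rho$ with terms of degree less than $p$ has remainder at most $Cx^p$ for all $x\ge0$. Put $x=u/t$ and integrate against $t^{-2}dt$ to obtain the expansion of $g_1$. Put $x=u/h$ to obtain that of $g_2$. ∎

### S.3 Proofs of the main theorems

#### S.3.1 Upper bounds in Theorems 4.1 and 4.2

Let $\Omega^h=\int_h^1R(u)\,du$, so that $\|\Omega-\Omega^h\|\le Bh$. For the array in (2), $\bar H(u)=\Pi_{K(u)}R(u)\Pi_{K(u)}$. Hence
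$$
\|E\widehat\Omega-\Omega^h\|\le2B\int_0^1K(u)^{-q}du\le4BK^{-q}.
$$
Given $X$, the variables $Z_1$ and $Z_2$ are independent. By Lemma 3 and the Cauchy–Schwarz inequality, we may take
$$
v_2(u)=C\{1+K(u)/M\}^2,\qquad v_1=C(1+K/M),\qquad v_0=C.
$$
Then $\int_h^1v_2(u)\,du/u\le C\{\log(1/h)+K^2/M^2\}$. Using $K/(LM)\le1+K^2/(LM)^2$ in Lemma 2, we obtain
$$
E\|\widehat\Omega-\Omega^h\|^2\le C\Big\{\frac1n+\frac{\log(1/h)}{nL^2}+\frac{K^2}{nL^2M^2}+K^{-2q}\Big\}. \tag{S.1}
$$
This proves the inequality in Theorem 4.1. Taking $h=n^{-1/2}$ and $K=\lceil n^{1/(2q)}\rceil$ gives the stated rate.

For the vector-valued array $H_{ik}\psi_j$, Lemma 3 allows the smaller choice $v_2(u)=C\{1+K(u)/M\}$. Therefore
$$
E\|(\widehat\Omega-\Omega^h)\psi_j\|^2\le C\Big\{\frac1n+\frac{\log(1/h)}{nL^2}+\frac K{nLM}+K^{-2q}\Big\}. \tag{S.2}
$$

Now use the tuning in Theorem 4.2, and put $\gamma=1/B$. Since $q\ge1$, the bound (S.1) tends to zero. Thus $\|\widehat\Omega-\Omega\|\le\gamma/4$ with probability tending to one, uniformly over the class.

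Work on this event, and let $|\omega'-\omega_j|\le\gamma/4$. By Weyl's inequality, every spectral value of $\widehat\Omega$ other than the $j$th is at least $\gamma/2$ away from $\omega'$. Expanding $\psi_j$ in an eigenbasis of $\widehat\Omega$ gives
$$
d(\widehat\psi_j,\psi_j)^2\le8\gamma^{-2}\|(\widehat\Omega-\omega')\psi_j\|^2.
$$
Over $\mathcal P_j$, take $\omega'=\omega_j$, and use (S.2) together with $\|\Omega-\Omega^h\|\le Bn^{-1/2}$. Over $\mathcal P_j^{\rm co}$, we have $\Omega^h\psi_j=\omega'\psi_j$ for some $\omega'$ within $Bh=\gamma/8$ of $\omega_j$. Then (S.2) applies directly, with $h$ constant. ∎

#### S.3.2 Lower bounds in Theorems 4.1 and 4.2

We give one Gaussian construction for each term, with standard normal errors. Each field has dependence range at most two, which gives the mixing condition.

We describe the case $j=1$. For $j>1$, add to every hypothesis the same independent field $\sum_{l=3}^{j+1}\xi_l(s)\phi_l$. Here the $\xi_l$ are independent with covariances $Cl\rho$, for a large fixed $C$. This moves the eigenfunction of interest to position $j$ and cannot increase any divergence.

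*(i) The term $1/n$.* Let $\mathcal W$ be spatial white noise with values in $\operatorname{span}(\phi_1,\phi_2)$. Let $\zeta$ be an independent scalar field with covariance $\rho$. Put $v_\alpha=\phi_1\cos\alpha+\phi_2\sin\alpha$, and take $X=\chi*(\mathcal W+\zeta v_\alpha)$ and $U=0$. Then
$$
R(u)=\rho(u)\Pi_2+(\rho*\rho)(u)\,v_\alpha\otimes v_\alpha.
$$
This model is smooth and coregionalized, with $\psi_1=v_\alpha$ and a fixed eigenvalue gap.

Compare $\alpha=0$ with $\alpha=n^{-1/2}$. Both $\Omega$ and $\psi_1$ move by at least $cn^{-1/2}$. Reveal $\zeta$ and $\mathcal W+\zeta v_\alpha$ on the unit neighbourhood of $\mathcal D_n$, which determines $X$ on $\mathcal D_n$. By the Cameron–Martin formula, the divergence is at most $(\sqrt n+2)^2/(2n)$. Now apply (F3).

*(ii) The term $\log n/(nL^2)$.* Use Lemma 4 with $\eta=1$ and $h=n^{-1/(2p+2)}$. Put $\varepsilon=(nL^2\ell)^{-1/2}$ and $v=(\phi_1+\phi_2)/\sqrt2$. Compare the models
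$$
R^0=\rho\,\phi_1\otimes\phi_1,\qquad\Lambda^0=\Pi_2,
$$
$$
R^1=R^0+\varepsilon g_1\,v\otimes v,\qquad\Lambda^1=\Pi_2-\varepsilon g_1(0)\,v\otimes v.
$$
Since $\varepsilon h^{-p-1}\to0$, both satisfy Assumptions 2–4 and the gap condition, and $\Lambda^1\succeq\Pi_2/2$ for large $n$.

Reveal the two coordinates of every curve $X(s_i)+U_i$. Given the sites, their covariance matrices satisfy $\Sigma_0\succeq I$ and $\Sigma_1\succeq I/2$, and have equal diagonal blocks. The sum of the two directed divergences is
$$
\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le\|\Sigma_1-\Sigma_0\|^2=\varepsilon^2\sum_{i\ne k}g_1(u_{ik})^2.
$$
Its expectation is at most $2\pi nL^2\varepsilon^2\ell=2\pi$.

The operator $\Omega$ changes by $\varepsilon\ell\,v\otimes v$. Its first eigenfunction turns through an angle $\alpha$ with $\tan2\alpha=\varepsilon\ell/c_\rho$. Since $(\varepsilon\ell)^2\asymp\log n/(nL^2)$, (F3) gives both lower bounds. This is the only construction that is not coregionalized.

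*(iii) The smoothing term.* Let $K=\lceil(nLM)^{1/(2q+1)}\rceil$ and $\varepsilon=c_1K^{-q-1/2}$, with $c_1$ small. For $\iota\in\{-1,1\}^K$, put
$$
\psi_\iota=(1-K\varepsilon^2)^{1/2}\phi_1+\varepsilon\sum_{l=1}^K\iota_l\phi_{K+l}.
$$
Take $X=\zeta\psi_\iota$ and $U=0$, with $\zeta$ as in (i). We have $\sup|\psi_\iota|\le1+2c_1K^{1-q}\le3$ and $\|(I-\Pi_{K'})\psi_\iota\|\le(2/K')^q$ for all $K'\ge1$. These models therefore lie in $\mathcal P_1^{\rm co}$ and satisfy Assumption 4.

With $\zeta$ revealed, the divergence between two of them is $\frac12nLM\|\psi_\iota-\psi_{\iota'}\|^2\le2c_1^2K$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are more than $2^{K/8}$ sign vectors at mutual Hamming distance at least $K/8$. Their eigenfunctions satisfy $d^2\ge c_1^2K^{-2q}/2$. Now apply (F3).

The maximum of the applicable lower bounds is comparable to their sum. ∎

#### S.3.3 Proof of Theorem 4.3

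Put $V=(\operatorname{tr}\Lambda)^2+\operatorname{tr}(\Lambda^2)$. Recall that $\log(1/h)=\log n/(2p+2)$, and note that $K/M\to0$.

*Upper bound.* Let $\Gamma_n=E(Z_1^K)^{\otimes2}$ and $\Lambda_n=\Gamma_n-\Pi_KR(0)\Pi_K$. By Lemma 3, $\|\Lambda_n-\Pi_K\Lambda\Pi_K\|\le CK/M$. At distance $u$, we have $ED_{12}=\Gamma_n-\Pi_KR(u)\Pi_K$. Writing $\widehat\Gamma$ for the first sum in (3),
$$
\widetilde\Omega=\big\{\widehat\Gamma-\Lambda_n-S_w[D-\Lambda_n]\big\}+(S_w[1]-1)(\widetilde\Lambda-\Lambda_n). \tag{S.3}
$$
By Lemma 3, the quantities $v_0,v_1,v_2$ of Lemma 2 are bounded for the arrays $D$ and $D-\Lambda_n$.

Consider the last term of (S.3). By Assumption 4, $E\widetilde\Lambda-\Lambda_n\to0$ uniformly. By Lemma 2, the variance of $\widetilde\Lambda$ is $O(\log^4n/n)$, and $E(S_w[1]-1)^2=O(\log n/n)$. The variable $S_w[1]$ depends only on the locations in the main sample, so it is independent of $\widetilde\Lambda$. The last term therefore has mean square $o(\log n/n)$.

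Since $\int w=1$, the term in braces has mean $\int w(u)\Pi_KR(u)\Pi_K\,du$. By the moment conditions on $\varkappa$, this differs from $\Omega$ by $O(h^{p+1}+K^{-q})$. The squared bias is thus $o(\log n/n)$.

The expected conditional variance of $\widehat\Gamma$ given $X$ is at most $Cn^{-1}E\|Z_1^K\|^4=O(1/n)$. Its conditional mean has variance $O(1/n)$ by (F2), as in Lemma 2.

It remains to treat $S_w[D-\Lambda_n]$. Assumption 4 gives $E\|X(s_1)-X(s_2)\|^2\le Cu^{\min(p,1)}$. Interpolation with the $\nu$th moment gives $\|X(s_1)-X(s_2)\|_{(4)}\le Cu^c$. The variable $\bar U=(U_1-U_2)/\sqrt2$ is Gaussian with covariance $\Lambda$, so $E\|\bar U\otimes\bar U-\Lambda\|^2=V$. By Lemma 3,
$$
\|(Z_1^K-Z_2^K)/\sqrt2-\Pi_K\bar U\|_{(4)}\le Cu^c+o(1).
$$
We may therefore take $v_2(u)=V+Cu^c+o(1)$, uniformly. Lemma 2 bounds the variance of $S_w[D-\Lambda_n]$ by
$$
\frac{\{V+o(1)\}\log(1/h)}{\pi nL^2}+O(1/n)=\{A+o(1)\}\frac{\log n}n.
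$$

*Lower bound.* We may assume $\Lambda\ne0$. Take its first $r$ eigenpairs $(\lambda_a,e_a)$, with $\lambda_a>0$. Each $e_a$ is continuous, and $\|(I-\Pi_K)e_a\|=O(K^{-q})$.

Fix $b\ge0$ and $\eta\in(0,1)$, and let $\tau=n^{-1/2}(\log n)^{-1/4}$. Let $E_{aa'}$, $a\le a'$, be the standard orthonormal basis of the symmetric $r\times r$ matrices. For $|\vartheta_{aa'}|\le\tau/r$, put $\Theta=\sum\vartheta_{aa'}E_{aa'}$, so that $\|\Theta\|\le\tau$. By Lemma 4,
$$
C_\Theta(u)=b\rho(u/\eta)I+g_1(u)(\tau I+\Theta)+g_2(u)(\tau I-\Theta)
$$
is the covariance of an $\mathbb R^r$-valued Gaussian field $\zeta$ with range at most $\eta$. Take $X=\sum_a\lambda_a^{1/2}\zeta_ae_a$. Since $\tau h^{-p-1}\to0$, Assumptions 2–4 hold for large $n$ once $B\ge B(r,b,\eta)$. When $b=0$, they hold for every $B$ allowed in the theorem.

Reveal the sites and the vectors $y_i=(\lambda_a^{-1/2}\langle X(s_i)+U_i,e_a\rangle)_{a\le r}$. Each $y_i$ is $\zeta(s_i)$ plus an independent standard normal vector. The data can be generated from these and from independent variables whose law does not involve $\Theta$.

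Put $g=g_1-g_2$, so that $g(0)=0$. Given the sites, the covariance $\Sigma$ of $(y_i)$ satisfies $\Sigma\succeq I$. Its derivative in $\vartheta_{aa'}$ is $\dot\Sigma=(g(u_{ik}))_{ik}\otimes E_{aa'}$, and the Fisher information is $\frac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|^2$.

Join two sites if their distance is less than $\eta$. The information adds over the connected components, and each component contributes at most $\sum_{i<k}g(u_{ik})^2$.

For a component of two sites at distance $u$, pass to the normalized sum and difference. These are independent, with covariances
$$
I+C_\Theta(0)+C_\Theta(u)\succeq(1+b)I,\qquad I+C_\Theta(0)-C_\Theta(u)\succeq I.
$$
Such a component therefore contributes at most $\frac12g(u)^2\{1+(1+b)^{-2}\}$.

A given pair has a third site within distance $\eta$ with probability at most $2\pi L\eta^2$. Also $\int g^2u\,du\le\ell+C$, because $g^2\le g_1^2+g_2^2$. By the Mecke formula, the total information for each coordinate is at most
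$$
\tfrac\pi2\,nL^2(\ell+C)\,\Xi,\qquad\Xi=1+(1+b)^{-2}+2\pi L\eta^2.
$$

In the basis $(e_a)$, the $E_{aa'}$ coordinate of $\Omega$ is a known constant plus $(\lambda_a\lambda_{a'})^{1/2}\vartheta_{aa'}\int g$, and $\int g\ge\ell-1$. Give the coordinates independent priors as in (F4), and apply (F4) to each one conditionally on the others. The prior term $\pi^2r^2/\tau^2$ is $o(n\ell)$. Hence
$$
\liminf_n\frac{n\,\mathcal R_n(B)}{\log n}\ge\frac{2\sum_{a\le a'\le r}\lambda_a\lambda_{a'}}{2\pi(p+1)L^2\,\Xi}.
$$
The numerator increases to $V$ as $r$ increases to the rank of $\Lambda$. Taking $b=0$ and $\eta\to0$ gives $A/2$ for every $B$. Taking $b\to\infty$ and $\eta\to0$ gives $A$ in the limit $B\to\infty$. ∎

#### S.3.4 Proof of Theorem 4.4

Condition on the design, on $X$ and on the errors. Then $Q=\langle\phi_1,\widehat\Omega^{\rm sp}\phi_2\rangle$ is a polynomial of degree at most two in the $y_{ia}$. For $i\ne k$, let $\beta_{ik}$ be its coefficient of $y_{i1}y_{k2}$. Orthogonality of Hermite polynomials gives $\operatorname{var}Q\ge\sum_{i\ne k}\beta_{ik}^2$.

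Let $f$ be a spline in distance. A unique least squares fit reproduces the spline $f(u)\{\phi_1(t)\phi_2(t')+\phi_2(t)\phi_1(t')\}$. Substitute its values for the products $Y_{ij}Y_{kj'}$ in the linear formula for $Q$. This gives $\sum_{i\ne k}\beta_{ik}f(u_{ik})=\int_0^1f$. Therefore
$$
\operatorname{var}Q\ge\frac{(\int_0^1f)^2}{\sum_{i\ne k}f(u_{ik})^2},\qquad\text{where}\quad E\sum_{i\ne k}f(u_{ik})^2\le2\pi nL^2\int_0^1f^2u\,du.
$$

Let $N_l$ be the B-splines in distance. They sum to one, $N_l$ vanishes beyond $l/(K_s+1)$, and $\int N_l\ge1/\{p_s(K_s+1)\}$. Choose $f=\sum_l(K_s+1)N_l/l$. Then $0\le f(u)\le1/u$, so $\int f^2u\le\int f$. Also $\int f\ge p_s^{-1}\log K_s$.

Apply Markov's inequality to the design and then (F5) to $Q-z$. For any constant $z$, we obtain $(Q-z)^2\ge c\log K_s/(nL^2)$ outside an event of probability $\varepsilon/3$. Taking $z=\langle\phi_1,\Omega\phi_2\rangle$ proves the bound for $\widehat\Omega^{\rm sp}$.

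For the eigenfunction, take $z=0$. If $\widehat\omega$ is the eigenvalue of $\widehat\psi=\widehat\psi_1^{\rm sp}$, then
$$
|Q|=\big|\langle\phi_2,\widehat\Omega^{\rm sp}(\phi_1-\widehat\psi)\rangle+\widehat\omega\langle\phi_2,\widehat\psi-\phi_1\rangle\big|\le2\|\widehat\Omega^{\rm sp}\|\,\|\widehat\psi-\phi_1\|,
$$
for either sign of $\widehat\psi$.

Finally, repeat the argument for $\langle\phi_1,\widehat\Lambda^{\rm sp}\phi_2\rangle$. The smoother $\widehat\Gamma^{\rm sp}$ contains no cross-site monomials, so the reproducing identity becomes $\sum\beta_{ik}f(u_{ik})=-f(0)$. Choose $f=N_1$, for which $f(0)=1$ and $\int f^2u\le K_s^{-2}$. ∎

#### S.3.5 Proof of Theorem 5.1

Take $s_0$ as the origin and fix $v\in L^2[0,1]$. By Bochner's theorem and isotropy, $\langle v,R(u)v\rangle=\int J_0(\theta u)\,\mu_v(d\theta)$ for a finite measure $\mu_v$ on $[0,\infty)$. Hence
$$
\langle v,\Omega v\rangle=\int\frac{F(\theta)}\theta\,\mu_v(d\theta), \tag{S.4}
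$$
with ratios at $\theta=0$ defined by continuity. The integrand lies in $(0,1]$ by Lemma 1 and $|J_0|\le1$. This proves the first assertion.

Let $\mathcal N=\Lambda+(\sigma^2/M)I$ and $x_u=\mathcal N^{-1}R(u)v$. The function $x_u$ is continuous in time, because $R(u)v$ and $\Lambda x_u$ are. Define
$$
\zeta=\sum_{|s_i|\le1}\Big\{\langle U_i,x_{|s_i|}\rangle+\frac1M\sum_j\epsilon_{ij}\,x_{|s_i|}(t_{ij})\Big\}.
$$
Given the design, every observation in the disc satisfies
$$
\operatorname{cov}(\zeta,Y_{ij})=(\mathcal Nx_{|s_i|})(t_{ij})=\operatorname{cov}(\langle X(0),v\rangle,Y_{ij}).
$$
So $\zeta$ and $\langle X(0),v\rangle$ have the same linear projection on these observations, namely $\langle\widehat X,v\rangle$. Projection does not increase variance, and Campbell's formula gives
$$
\langle v,\mathcal Gv\rangle\le E\zeta^2\le2\pi L\int_0^1\langle x_u,\mathcal Nx_u\rangle\,u\,du. \tag{S.5}
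$$

Let $\bar X_u$ be the average of $\langle X(s),v\rangle$ over the circle $|s|=u$. Its variance is $\int J_0(\theta u)^2\mu_v(d\theta)$. Moreover,
$$
\langle x_u,\mathcal Nx_u\rangle=\langle x_u,R(u)v\rangle=\operatorname{cov}(\langle X(0),x_u\rangle,\bar X_u).
$$
By the Cauchy–Schwarz inequality, the square of this quantity is at most $\kappa\langle x_u,\mathcal Nx_u\rangle\operatorname{var}\bar X_u$. Hence $\langle x_u,\mathcal Nx_u\rangle\le\kappa\operatorname{var}\bar X_u$.

Insert this in (S.5) and use $2\int_0^1J_0(\theta u)^2u\,du=G(\theta)/\theta$. Lemma 1 and (S.4) give
$$
\langle v,\mathcal Gv\rangle\le\pi L\kappa\int\frac{G(\theta)}\theta\,\mu_v(d\theta)\le\pi L\kappa\,\langle v,\Omega v\rangle.
$$
This is (5), and the bound on the kriging error follows from (4).

For sharpness, let $\Lambda=0$ and $X=\xi\phi_1$, where $\xi$ has covariance $\varpi J_0(\theta u)$. Put
$$
T=\sum_{|s_i|\le1}\sum_jJ_0(\theta|s_i|)Y_{ij},\qquad e_\theta=\pi G(\theta)/\theta.
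$$
The average of $J_0(\theta|s-s'|)$ over rotations of $s$ is $J_0(\theta|s|)J_0(\theta|s'|)$. The Mecke formula therefore gives
$$
E\{T\xi(0)\}=\varpi LMe_\theta,\qquad ET^2=LMe_\theta\{\sigma^2+\varpi(1+M+LMe_\theta)\}.
$$
Since $E\{T\xi(0)\}=E\{T\langle\widehat X,\phi_1\rangle\}$, the Cauchy–Schwarz inequality yields
$$
\langle\phi_1,\mathcal G\phi_1\rangle\ge\frac{\varpi^2LMe_\theta}{\sigma^2+\varpi(1+M+LMe_\theta)}. \tag{S.6}
$$
Here $\kappa=\varpi M/\sigma^2$ and $\langle\phi_1,\Omega\phi_1\rangle=\varpi F(\theta)/\theta$. As $\theta\to0$ and $\varpi\to0$, the ratio of the right side of (S.6) to $\pi L\kappa\langle\phi_1,\Omega\phi_1\rangle$ tends to one. ∎

#### S.3.6 Proof of Theorem 5.2

If $\|R(0)\|\le1$, then $\kappa\le M/\sigma^2$. So $\Omega_W\succeq c\,\Omega$ implies that $W$ controls kriging, by (5).

Conversely, suppose $W$ controls kriging. Apply (S.6) with $\varpi=1$, and note that $e_\theta\le\pi$. With Lemma 1, this gives
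$$
\int J_0(\theta u)\,W(du)\ge c_1\frac{G(\theta)}\theta\ge\frac{c_1}{C_0}\,\frac{F(\theta)}\theta\qquad\text{for all }\theta\ge0.
$$
Integrating against $\mu_v$ shows that $\Omega_W\succeq c\,\Omega$ for every $R$.

Now return to construction (ii) of Section S.3.2. The difference $R^1-R^0=\varepsilon g_1\,v\otimes v$ is itself an isotropic covariance. The two values of $\Omega_W$ therefore differ by at least $c\varepsilon\ell$ in norm, while the divergence between the models is at most $2\pi$. The lower bound follows from (F3). ∎
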